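# No-Substitution $k$-means Clustering with a Waiting Room: Each Seat Is Worth One Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

In online no-substitution $k$-means clustering, a point can become a center only when it arrives, and it then remains one. A parameter $\mathrm{Lower}_{\alpha,k}(X)$ determines, up to factors of $k$ and $\log n$, how many centers a constant-factor approximation needs on a dataset $X$ in its worst order. We ask what changes if the algorithm may keep $b\le k$ points waiting, to be accepted or dismissed later.

The answer is that $k$ becomes $k-b$, on every dataset. An $\alpha$-approximation with $b<k$ seats needs $\Omega(\mathrm{Lower}_{\alpha,k-b}(X)/(b+1))$ centers. Conversely, we give a constant-factor approximation that commits to $O(\mathrm{Lower}_{\alpha,k-b}(X)\log^2 n)$ centers and uses $\tilde O(k)$ additional memory. With $k-1$ seats it commits to $O(\log n)$ centers on every input, and with $k$ seats to none. We also determine the largest possible saving. For fixed $k$ and up to logarithmic factors, $b<k$ seats can reduce a center complexity of $m$ to $m^{1-b/(k-1)}$, and never further.

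**Keywords:** $k$-means; no-substitution clustering; preemption; online algorithms.

## 1. Introduction

The no-substitution setting (Hess and Sabato, 2020) models clustering when choosing a center is an action that cannot be undone, such as enrolling a patient in a trial. Points arrive one at a time, their number is unknown, and each must be accepted or rejected at once. In adversarial order, a constant-factor approximation may need $\Omega(n)$ centers (Moshkovitz, 2021), so useful guarantees must depend on the dataset. Bhattacharjee and Moshkovitz (2021) traced the difficulty to subsequences that spread out rapidly. Bhattacharjee and Imola (2021) measured these with the parameter $\mathrm{Lower}_{\alpha,k}(X)$, and matched the resulting lower bound, up to factors of $k$ and $\log n$, with a low-memory algorithm.

That algorithm keeps $k$ input points in auxiliary memory, but the rules forbid it to turn them into centers later. Suppose that a few stored points did remain eligible, like patients on a short waiting list. How many irreversible decisions would each of them save?

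With $k\,\mathrm{polylog}\,n$ eligible points, this is ordinary streaming clustering. We study waiting rooms with $b\le k$ seats, where there is no space for spare candidates. Worst-case bounds hide the answer: for fixed $k$, the number of centers remains linear in $n$ for every $b\le k-2$. The value of a seat becomes visible only through $\mathrm{Lower}_{\alpha,k}(X)$.

### 1.1. Summary of Our Results

An algorithm with $b$ seats maintains a growing set $S$ of *committed* centers and a set $V$ of at most $b$ *waiting* points. A point that is in neither set can never become a center. When the stream ends, the output is $S\cup V$.

**Theorem 1** *There is an absolute constant $\alpha_0$ such that, for all $k\ge2$, all $0\le b\le k$ and every ordered input $X$ of $n\ge 2$ points, Algorithm 1 uses at most $b$ seats and satisfies the following.*

1. *(Approximation Factor) $\mathcal L(X,S\cup V)\le\alpha_0\mathcal L_k(X)$ with probability at least $0.95$.*
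2. *(Center Complexity) For every $\alpha>1$, always $|S|=O(\mathrm{Lower}_{\alpha,k-b}(X)\log n\log(\alpha n))$. Moreover, $|S|=O(\log n)$ if $b=k-1$, and $S=\emptyset$ if $b=k$.*
3. *(Auxiliary Memory) Apart from $S$, it stores $O(k\log k\log n)$ points and numbers.*

The same parameter gives a lower bound.

**Theorem 2** *Let $\alpha>1$ and $0\le b<k$. Every dataset $X$ has an ordering on which every $\alpha$-approximation with $b$ seats, with probability at least $0.9$, commits to at least*
$$\frac12\left\lfloor\frac{\mathrm{Lower}_{\alpha,k-b}(X)}{b+1}\right\rfloor$$
*centers.*

For every constant $\alpha\ge\alpha_0$, the two bounds agree up to a factor of $O((b+1)\log^2n)$. In this sense, on each dataset, $k$ clusters with $b$ seats are as hard as $k-b$ clusters with none. To see how much this can save, we determine how the parameter depends on the number of clusters.

**Theorem 3** *Let $\alpha>1$ and $k\ge2$.*

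1. *There is $c_k>0$, depending only on $k$, such that for every $X$ and every $1\le j\le k$,*
$$\mathrm{Lower}_{\alpha,j}(X)\ \ge\ c_k\,\mathrm{Lower}_{\alpha,k}(X)^{\frac{j-1}{k-1}}.$$
2. *For every integer $h\ge2$, there is $X\subset\mathbb R$ with $h^{k-1}$ points such that $h^{j-1}\le\mathrm{Lower}_{\alpha,j}(X)\le2^{k-1}h^{j-1}$ for all $1\le j\le k$.*

Thus each seat removes at most a $1/(k-1)$ share of the original exponent, and a single dataset attains this for all $b<k$ at once. For $k=3$, that dataset needs $\Theta(n)$ centers with no seats, $\tilde\Theta(\sqrt n)$ with one seat, and $O(\log n)$ with two.

| Algorithm | Seats | Approximation | Committed centers | Memory |
|---|---|---|---|---|
| Bhattacharjee and Imola (2021) | $0$ | $9$ | $O(k\log k\log^2n\cdot\mathrm{Lower}_{9,k})$ | $\tilde O(k)$ |
| Streaming algorithms | $k\,\mathrm{polylog}\,n$ | $O(1)$ | $0$ | $\tilde O(k)$ |
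| Algorithm 1 | any $b\le k$ | $\alpha_0$ | $O(\log^2n\cdot\mathrm{Lower}_{9,k-b})$ | $\tilde O(k)$ |

Table 1: Guarantees by size of the waiting room. Memory excludes the committed centers.

Even at $b=0$, Theorem 1 removes a factor of $k\log k$ from the earlier center bound. However, we have not optimized $\alpha_0$, and the value our proof gives is far larger than $9$.

The main difficulty is already present at $b=k$. There the algorithm must maintain a constant-factor approximation with exactly $k$ centers, although it can only add the arriving point and can never recover a dismissed one. We achieve this with a ranking in which only the arriving point can enter the top $j$, for any $j$. The top $k$ points form a good clustering, and only $\tilde O(\mathrm{Lower}_{\alpha,j}(X))$ points ever enter the top $j$. We commit to the top $k-b$ and let the next $b$ wait.

### 1.2. Related Work

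**No-substitution clustering.** The closest works are Bhattacharjee and Moshkovitz (2021) and Bhattacharjee and Imola (2021), which treat $b=0$. Theorem 2 extends their lower bound argument. Our count of centers also follows their plan of extracting a spread-out sequence from large changes of scale. We know of no earlier bounds for $0<b\le k$.

**Streaming and consistent clustering.** Streaming algorithms (Charikar et al., 2003; Braverman et al., 2011) retain $k\,\mathrm{polylog}\,n$ candidate centers. Consistent and dynamic algorithms (Lattanzi and Vassilvitskii, 2017; Fichtenberger et al., 2021; Fan, 2026) maintain $k$ centers with few changes. They may open a center at an old point, which our setting forbids. For the $k$-center objective, where cluster sizes play no role, the doubling algorithm of Charikar et al. (1997) needs only $k$ seats.

**Preemption and shortlists.** Similar relaxations of irrevocable choice have been studied for submodular maximization (Buchbinder et al., 2015; Agrawal et al., 2019).

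**Sources of our techniques.** Our nested nets are a weighted variant of cover trees (Beygelzimer et al., 2006). Separating centers at a distance that depends on their mass goes back to Mettu and Plaxton (2003), who also construct nested solutions offline. Moseley et al. (2023) use such a separation online. Evicting by a common priority to keep sets nested is the stack property of Mattson et al. (1970). Our weights use distance-dependent sampling in the spirit of Meyerson (2001), together with the counters that Bhattacharjee and Imola added to the doubling algorithm.

## 2. Preliminaries

The input $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ consists of distinct points, in an order fixed in advance, and $X_t=\{x_1,\dots,x_t\}$. Write $\mathcal L(X,S)=\sum_{x\in X}d(x,S)^2$, and let $\mathcal L_k(X)$ be the minimum over all sets $S\subset\mathbb R^d$ of size $k$. We assume $k\ge2$. The following identity is standard.

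**Lemma 4 (Center Shifting)** *If $C$ has mean $o$, then $\mathcal L(C,\{a\})=\mathcal L(C,\{o\})+|C|\,d(o,a)^2$ for every $a$.*

An algorithm with $b$ seats starts with $S_0=V_0=\emptyset$. After seeing $x_t$, it chooses sets satisfying
$$S_{t-1}\subseteq S_t,\qquad |V_t|\le b,\qquad S_t\cup V_t\subseteq S_{t-1}\cup V_{t-1}\cup\{x_t\}.$$
It may remember other points, but cannot output them. It does not know $n$. It is an *$\alpha$-approximation* if, on every ordered input, $\mathcal L(X,S_n\cup V_n)\le\alpha\mathcal L_k(X)$ with probability at least $0.95$. The rules allow it to commit to a waiting point at any time, although Algorithm 1 commits only on arrival.

**Additional Notation:** If $n>k$, we fix an optimal clustering $C_1,\dots,C_k$ of $X$, with distinct means $o_i$, sizes $s_i\ge1$ and cost $L=\mathcal L_k(X)>0$. For $x\in C_i$ we write $c(x)=d(x,o_i)$, which is the distance from $x$ to its nearest optimal center. We also set $v_i=16/\sqrt{s_i}$.

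**Lower Bounds:** Let $\mathrm{diam}_l(Y)$ be the least $D$ such that $Y$ splits into at most $l$ sets of diameter at most $D$. For nonempty $Y$, set $\mathrm{diam}_0(Y)=\infty$. Points $y_1,\dots,y_m$ form an *$(\alpha,j)$-sequence* if
$$d(y_i,\{y_1,\dots,y_{i-1}\})>\sqrt{i\alpha}\;\mathrm{diam}_{j-1}(\{y_1,\dots,y_{i-1}\})\qquad\text{for }2\le i\le m.$$
Following Bhattacharjee and Imola (2021), $\mathrm{Lower}_{\alpha,j}(X)$ is the greatest length of an $(\alpha,j)$-sequence of points of $X$, taken in any order.

Subsequences of $(\alpha,j)$-sequences are $(\alpha,j)$-sequences. Also $\mathrm{Lower}_{\alpha,j}(X)\ge\min(j,n)$ and $\mathrm{Lower}_{\alpha,1}(X)=1$. We set $\mathrm{Lower}_{\alpha,0}(X)=0$. Theorem 2 is proved in Appendix A.

## 3. Algorithm Description

The algorithm gives each arriving point a random weight, and then ranks the weighted points deterministically.

**Weights.** The weight $w(x)$ is a power of $16$ in $[1,n]$ and never changes. It stands for the number of points that $x$ represents. We write $u(x)=w(x)^{-1/2}$, so that $u(x)\le u(y)/4$ whenever $x$ is strictly heavier than $y$. We need heavy points to be rare, and yet present near all $k$ optimal centers.

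**Proposition 5** *Weights can be assigned online, storing $O(k\log k\log n)$ points and numbers, so that the following hold.*

1. *$\Pr[u(x)\le z]\le18z^2$ for every $x\in X$ and $z>0$.*
2. *Suppose $n>k$, and let $e_i$ be the distance from $o_i$ to $\{y\in X:u(y)\le v_i\}$. With probability at least $0.98$, $\sum_is_ie_i^2=O(L)$.*

**Proof** See Appendix B. ∎

**Nets.** Two points with $u(x)\ge u(y)$ *clash at level* $\ell\in\mathbb Z$ if
$$d(x,y)\le2^\ell\,\big(u(x)+2u(y)\big).$$
Points that clash at one level clash at all higher levels. The coefficient $2$ will ensure that a heavy newcomer displaces at most one point from each net.

The algorithm stores a set $A$ of at most $k$ points, with nested subsets $N_\ell\supseteq N_{\ell+1}$ for $\ell\in\mathbb Z$, called *nets*. These are represented by one number per point, its *level*
$$\mathrm{lev}(a)=\sup\{\ell:a\in N_\ell\}\in\mathbb Z\cup\{\infty\}.$$

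**Priority.** A point of higher level has higher priority. Ties favor the heavier point, and then the earlier one. The *front* $F\subseteq A$ holds at most $k-b$ points, all of them committed.

> **Algorithm 1: WaitingRoom$(X,k,b)$**
>
> 1. Start with $S$, $A$, $F$ and all nets empty.
> 2. **For** each arriving point $x$, perform lines 3–9.
> 3. Assign the weight $w(x)$.
> 4. Let $h$ be the least $\ell$ such that $x$ clashes at level $\ell$ with some $p\in N_\ell$ having $w(p)\ge w(x)$. If there is no such $\ell$, let $h=\infty$.
> 5. For every $\ell<h$, remove from $N_\ell$ the points that clash with $x$ at level $\ell$, and add $x$.
> 6. Add $x$ to $A$ and to $F$.
> 7. If $|F|>k-b$, remove from $F$ its point of lowest priority.
> 8. If $|A|>k$, remove its point of lowest priority from $A$ and from all nets.
> 9. If $x\in F$, add $x$ to $S$. Set $V\leftarrow A\setminus S$.
> 10. **Return** $S\cup V$.

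We say that $p$ *stops* $x$ in line 4, that $x$ *displaces* the points removed in line 5, and that the point removed in line 8 is *forgotten*.

## 4. Proof of Theorem 1

The memory bound follows from Proposition 5, since the rest of the algorithm stores only $A$, its weights and levels, and membership in $F$ and $S$. We first establish the properties of the nets, and then treat the cost and the number of centers separately.

### 4.1. Properties of the Nets

**Lemma 6** *The following hold after every step.*

1. *The nets are nested, and no two points of $N_\ell$ clash at level $\ell$.*
2. *The arriving point displaced at most one point from each net, and every displaced point is strictly lighter than it. No net is smaller than before the step.*
3. *$F\subseteq A$, and for each $\ell$, either $N_\ell\subseteq F$ or $F\subseteq N_\ell$.*

**Proof** We use induction on time. Line 5 creates no clashes. By the minimality of $h$, every displaced point $a$ is strictly lighter than $x$, so $u(x)\le u(a)/4$.

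Nestedness could fail only if some $a\in N_h$ were displaced from $N_{h-1}$. Let $p\in N_h$ be the point that stops $x$. It is strictly heavier than $a$, and
$$d(a,p)\le2^{h-1}\big(u(a)+2u(x)\big)+2^h\big(u(x)+2u(p)\big)\le2^h\big(u(a)+2u(p)\big).$$
So $a$ and $p$ would already have clashed in $N_h$. This proves part 1.

Suppose $x$ displaced two points $a,a'$ from $N_\ell$, with $u(a)\ge u(a')$. Then
$$d(a,a')\le2^\ell\big(u(a)+u(a')+4u(x)\big)\le2^\ell\big(u(a)+2u(a')\big),$$
which is again a clash. Hence line 5 shrinks no net. Line 8 removes a point of lowest level, so it affects only nets with $k+1$ members. These had at most $k$ members before the step. This proves part 2.

If the point removed in line 8 belonged to $F$ after line 6, it had the lowest priority there too, and line 7 removed it. Hence $F\subseteq A$.

For the rest of part 3, we may assume that line 7 removes a point, since otherwise $F$ contains every point seen. Let $F$ and $N_\ell$ be the old sets, and let $N'_\ell$ be the net after line 5.

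- If $N_\ell\subseteq F$, then $N'_\ell\subseteq F\cup\{x\}$. Either equality holds, or line 7 removes a point outside $N'_\ell$.
- If $F\subseteq N_\ell$, then at most one point of $F\cup\{x\}$ lies outside $N'_\ell$. If there is one, line 7 removes it.

In both cases the new front contains $N'_\ell$ or is contained in it. Line 8 preserves this, because the forgotten point is not in the new front. ∎

Only the arriving point can enter $F$ or $A$. Hence $F\subseteq S$ and $|V|\le|A\setminus F|\le b$, so the algorithm obeys the rules. Its output contains $A$.

**Lemma 7** *Suppose $|N_\ell|<k$ after some step. Then for every point $y$ seen so far, there is $a\in N_\ell$ with $u(a)\le u(y)$ and $d(y,a)\le10\cdot2^\ell u(y)$.*

**Proof** For this proof, a forgotten point keeps its last level. The net at that level had $k$ members just after the point was forgotten, and it still does. So every forgotten point has level below $\ell$.

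Give each point $y$ of finite level a *parent*. This is the point that last displaced it or, if it was never displaced, the point that stopped it. The parent is at least as heavy as $y$, and they clash at level $\mathrm{lev}(y)+1$. If their weights are equal, then $y$ was never displaced, and the parent had a strictly higher level when $y$ arrived.

Follow parents from $y$ until the level is at least $\ell$. Each parent is heavier, or equally heavy and earlier, so the walk ends. It ends in $N_\ell$.

Consider the steps that start at points with a given value of $u$. All but possibly the last lead to a point of equal weight. The starting points of these equal-weight steps have never changed level, so their levels strictly increase and are below $\ell$. Their total length is therefore at most $3u(2^\ell+2^{\ell-1}+\cdots)=6\cdot2^\ell u$. A step to a heavier point has length at most $1.5\cdot2^\ell u$. Summing over $u=u(y),u(y)/4,\dots$ gives $7.5\cdot\frac43\cdot2^\ell u(y)=10\cdot 2^\ell u(y)$. ∎

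### 4.2. Bounding the Approximation Factor

If $n\le k$, then $A=X$, so assume $n>k$. Let $\ell$ be the lowest level in the final set $A$. It is finite, because any two points clash at all high levels. Put $f=2^\ell$. Since $N_\ell=A$ and $|N_{\ell+1}|<k$, Lemmas 6 and 7 give two properties.

- **Separation:** distinct $a,a'\in A$ satisfy $d(a,a')>f\,(u(a)+u(a'))$.
- **Covering:** every $y\in X$ has some $a\in A$ with $u(a)\le u(y)$ and $d(y,a)\le20fu(y)$.

Let $\Delta_i$ be the distance from $o_i$ to the nearest other optimal center. For $g>0$, define
$$I(g)=\big|\{i:\Delta_i\le42gv_i\}\big|,\qquad J(g)=\big|\{x\in X:c(x)>gu(x)/2\}\big|,$$
and let
$$T=\sum_{i=1}^ks_i\sum_{x\in C_i:\ u(x)\le42v_i}c(x)^2.$$
The function $I$ is deterministic and nondecreasing, while $J$ is random and nonincreasing. Since $s_iv_i^2=256$, Proposition 5 gives, for each fixed $g$,
$$\mathbb E[J(g)]\le72L/g^2,\qquad\mathbb E[T]=O(L).\tag{1}$$

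**Matched clusters:** Call $a\in A$ *accurate* if $c(a)\le fu(a)/2$. By separation, each $C_i$ contains at most one accurate point. If it contains one, we call $i$ *matched* and denote that point by $m_i$. Since $|A|=k$, the number of unmatched indices equals the number of inaccurate points of $A$. This is at most $J(f)$.

**Lemma 8** $\displaystyle\ \mathcal L(X,A)\le L+441\sum_is_ie_i^2+T+336^2f^2\min\{I(f),J(f)\}$.

**Proof** We may assume that every $e_i$ is finite. By Lemma 4, $\mathcal L(X,A)\le L+\sum_is_i\,d(o_i,A)^2$. By covering, there is $a_i\in A$ with $u(a_i)\le v_i$ and $d(o_i,a_i)\le e_i+20fv_i$.

If $e_i\ge fv_i$, the $i$th term is at most $441s_ie_i^2$. Otherwise $d(o_i,a_i)\le21fv_i$, and there are three cases.

*Case 1: $\Delta_i>42fv_i$.* Then $a_i$ is strictly closer to $o_i$ than to any other optimal center, so $a_i\in C_i$. Hence $s_i\,d(o_i,a_i)^2$ is one of the terms of $T$ belonging to $C_i$.

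*Case 2: $i$ is matched.* We claim that $u(m_i)\le42v_i$. This is clear if $m_i=a_i$. Otherwise it follows from separation, which gives
$$fu(m_i)<d(m_i,a_i)\le fu(m_i)/2+21fv_i.$$
Hence $s_i\,d(o_i,m_i)^2$ is one of the terms of $T$ belonging to $C_i$.

*Case 3: neither holds.* There are at most $\min\{I(f),J(f)\}$ such indices. Each contributes at most $s_i(21fv_i)^2=336^2f^2$. ∎

We cannot apply (1) at $g=f$, because $f$ depends on the weights. The next lemma applies it at two deterministic values instead.

**Lemma 9** *With probability at least $0.98$, $f^2\min\{I(f),J(f)\}=O(L)$.*

**Proof** The function $g^2I(g)$ is nondecreasing, right-continuous, zero near $0$ and unbounded. Let $g_*$ be the least $g$ with $g^2I(g)\ge L$. Let $\lambda>1$ be a large absolute constant.

**Claim:** $\Pr[f>\lambda g_*]\le0.01$.

Consider the $I(g_*)$ indices with $\Delta_i\le42g_*v_i$. Call such an index *inflated* if $C_i$ contains a point with $u(x)\le168v_i/\lambda$. By Proposition 5 and a union bound over $C_i$, each is inflated with probability $O(\lambda^{-2})$.

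Suppose that $f>\lambda g_*$, and let $i$ be one of these indices that is matched and not inflated. For any other matched index $i'$, separation and accuracy give
$$d(o_i,o_{i'})>\frac f2\big(u(m_i)+u(m_{i'})\big)>84g_*v_i\ge2\Delta_i.\tag{2}$$
Choose an optimal center nearest to $o_i$, other than $o_i$ itself. By (2), it is unmatched. Two such indices $i,i'$ cannot choose the same center: if $\Delta_i\ge\Delta_{i'}$, this would give $d(o_i,o_{i'})\le2\Delta_i$, contrary to (2).

There are at most $J(f)\le J(\lambda g_*)$ unmatched indices. So $f>\lambda g_*$ implies
$$I(g_*)\le\#\{\text{inflated indices}\}+2J(\lambda g_*).$$
By (1) and $L\le g_*^2I(g_*)$, the right side has expectation $O(\lambda^{-2})I(g_*)$. Markov's inequality proves the claim for a suitable $\lambda$.

If $f<g_*$, then $f^2I(f)<L$. If $g_*\le f\le\lambda g_*$, then $f^2J(f)\le\lambda^2g_*^2J(g_*)$. By (1), this last quantity exceeds $7200\lambda^2L$ with probability at most $0.01$. ∎

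By (1), $T=O(L)$ with probability at least $0.99$. Together with Proposition 5 and Lemma 9, this bounds every term in Lemma 8 by $O(L)$, with probability at least $0.95$. All the constants are absolute, so part 1 of Theorem 1 follows.

### 4.3. Bounding the Center Complexity

This subsection holds for every choice of weights. Let $j=k-b$. If $j=0$, the front is empty after every step and $S=\emptyset$. If $n\le j$, the bound is immediate. So assume $1\le j<n$, and write $\Lambda=\mathrm{Lower}_{\alpha,j}(X)\ge j$.

From time $j$ on, the front has exactly $j$ points. Call its lowest level the *front level*. By Lemma 6, this equals $\sup\{\ell:|N_\ell|\ge j\}$, so it never decreases. Each commitment after time $j$ replaces some $y\in F$ by the arriving point $x$. Call the commitment *special* if $w(x)\le w(y)$.

**Lemma 10** *Let $\ell$ be the front level just before a special commitment. Then $\ell$ is finite, and $|N_{\ell+1}|$ increases in this step to a value of at most $j$.*

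**Proof** Since $y$ is not lighter than $x$, it was not displaced in this step. It would also win a tie in level against $x$. Hence $\mathrm{lev}(x)>\mathrm{lev}(y)\ge\ell$, so $\ell$ is finite and $x$ entered $N_{\ell+1}$.

Before the step, $N_{\ell+1}$ was a proper subset of $F$, by Lemma 6. Suppose $x$ displaced some $a$ from it. Then $a\in F$ would have level at most $\ell\le\mathrm{lev}(y)$ and weight $w(a)<w(x)\le w(y)$. So $y$ would not have had the lowest priority in line 7, a contradiction.

Therefore $N_{\ell+1}$ gained a point. It now has at most $j\le k$ points, so line 8 does not affect it. ∎

**Lemma 11** *There are at most $2D\Lambda$ special commitments, where $D=\lceil\log_2(40n\sqrt\alpha)\rceil$.*

**Proof** Fix a residue class modulo $D$. Let $\ell_1<\dots<\ell_r$ be the front levels in this class at which special commitments occur. Let $g_i$ be their number at level $\ell_i$, and let $t_i$ be the time just before the first of them. Then $t_1<\dots<t_r$. It suffices to show that $\sum_ig_i\le2\Lambda$.

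Let $Z_i$ be the net $N_{\ell_i+1}$ at time $t_i$. Nets never shrink, so Lemma 10 gives $|Z_i|\le j-g_i<k$. By Lemma 7, every point of $X_{t_i}$ is within $20\cdot2^{\ell_i}$ of $Z_i$.

For $i<r$, put $R_i=2^{\ell_{i+1}}/\sqrt n$. Our choice of $D$ gives $R_i\ge40\sqrt{n\alpha}\,2^{\ell_i}$. At time $t_{i+1}$, the $j$ front points are pairwise more than $3R_i$ apart, because all weights are at most $n$. Each point of $Z_i$ is within $1.5R_i$ of at most one of them. We can therefore choose a set $Y_i\subseteq X_{t_{i+1}}$ of $g_i$ front points that are more than $1.5R_i$ from $Z_i$. They are more than $R_i$ from $X_{t_i}$ and from each other.

List $Y_1,\dots,Y_{r-1}$ in this order. The predecessors of $y\in Y_i$ lie in $X_{t_i}$, apart from at most $g_i-1$ points of $Y_i$. They split into at most $(j-g_i)+(g_i-1)=j-1$ sets of diameter at most $40\cdot2^{\ell_i}\le R_i/\sqrt{n\alpha}$. So the list is an $(\alpha,j)$-sequence, and $\sum_{i<r}g_i\le\Lambda$. Finally, $g_r\le j\le\Lambda$. ∎

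**Counting all commitments:** Let $G$ be the number of special commitments, and let $H=\lfloor\log_{16}n\rfloor$. The quantity $\sum_{a\in F}\log_{16}w(a)$ lies in $[0,jH]$. After time $j$, a special commitment lowers it by at most $H$, and any other commitment raises it by at least $1$. Hence
$$|S|\le j+G+(j+G)H\le(2D+1)(H+1)\Lambda.$$
If $j=1$, the front level is always $\infty$, because the first point enters every net and nets never shrink. Then $G=0$ and $|S|\le H+1$. This completes the proof of Theorem 1. ∎

## 5. Proof of Theorem 3

For $\Gamma>1$, call a sequence *$(\Gamma,j)$-spread* if it satisfies the definition of an $(\alpha,j)$-sequence with $\Gamma$ in place of $\sqrt{i\alpha}$. Both parts of the proof use the fact that a distant first point uses up one cluster.

**Lemma 12** *Let $j\ge2$, and let $p,y_1,\dots,y_m$ be an $(\alpha,j)$-sequence. If $Y=\{y_1,\dots,y_m\}$ has diameter at most $d(p,Y)$, then $y_1,\dots,y_m$ is an $(\alpha,j-1)$-sequence. The same holds for spread sequences.*

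**Proof** Let $i\ge2$ and $Z=\{y_1,\dots,y_{i-1}\}$. Then $\mathrm{diam}_{j-1}(Z\cup\{p\})<d(y_i,Z)\le d(p,Z)$. So $p$ is alone in its part of an optimal partition, and $\mathrm{diam}_{j-2}(Z)\le\mathrm{diam}_{j-1}(Z\cup\{p\})$. The required inequality for $y_i$ follows. ∎

### 5.1. Bounding the Saving

**Lemma 13** *Let $\Gamma\ge8$, $k\ge2$ and $1\le j\le k$. Every $(\Gamma^2,k)$-spread sequence $y_1,\dots,y_m$ contains at least $(2k)^{-k}m^{(j-1)/(k-1)}$ points that can be ordered to be $(\Gamma/4,j)$-spread.*

**Proof** We use induction on $k$. The cases $j=1$, $j=k$ and $m=1$ are trivial, so let $1<j<k$ and $m\ge2$. Write $\rho_s=d(y_s,y_1)$ and $D_s=\mathrm{diam}_{k-1}(\{y_1,\dots,y_{s-1}\})$. Since $D_s$ is nondecreasing,
$$d(y_i,y_{i'})>\Gamma^2D_s\qquad\text{whenever }i\ge s\text{ and }i'\ne i.\tag{3}$$

Scan $y_2,\dots,y_m$ and form blocks. A point joins the block of an earlier *leader* $y_s$ if it is within $\rho_s/\Gamma$ of $y_s$. If there is no such leader, it leads a new block. The block of $y_s$ has diameter at most $2\rho_s/\Gamma$ and is at least $7\rho_s/8$ from $y_1$. By Lemma 12, it is $(\Gamma^2,k-1)$-spread.

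Say that leaders $y_r$ and $y_s$, with $r<s$, *conflict* if $\rho_r>\Gamma D_s$. The earlier leaders that conflict with $y_s$ are pairwise more than $D_s$ apart, so there are at most $k-1$ of them. We can therefore color the blocks greedily with $k$ colors, giving conflicting leaders different colors. Some color contains at least $(m-1)/k\ge m/(2k)$ points. Let its blocks have sizes $n_1,n_2,\dots$, with maximum $\mu$.

If $\mu\ge m^{(k-2)/(k-1)}$, it suffices to apply the induction hypothesis for $(k-1,j)$ to the largest block.

Otherwise, apply it for $(k-1,j-1)$ to every block of this color, and concatenate the results in the order of their leaders. The number of points obtained is at least
$$(2k)^{-(k-1)}\sum_in_i^{\frac{j-2}{k-2}}\ \ge\ (2k)^{-k}\,m\,\mu^{-\frac{k-j}{k-2}}\ \ge\ (2k)^{-k}m^{\frac{j-1}{k-1}}.$$

It remains to check that the concatenation is spread. Take a point $y$ from the block of $y_s$. Let $E$ be its predecessors from earlier blocks, and $Z$ those from its own block. Let $\delta=\mathrm{diam}_{j-2}(Z)$, with $\delta=0$ if $Z$ is empty, as it must be when $j=2$. Then
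$$\mathrm{diam}_{j-1}(E\cup Z)\le\max\{\mathrm{diam}_1(E),\delta\}.$$
There are no conflicts within a color, so $E$ lies within $\frac98\Gamma D_s$ of $y_1$. By (3),
$$d(y,E\cup Z)>\Gamma^2D_s\ge\tfrac\Gamma4\,\mathrm{diam}_1(E).$$
Next, $d(y,Z)>\frac\Gamma4\delta$ by the induction hypothesis. Finally, (3) gives $\Gamma D_s<\rho_s/8$, so
$$d(y,E)\ge\tfrac78\rho_s-\tfrac9{64}\rho_s>\tfrac12\rho_s\ge\tfrac\Gamma4\delta.$$
These three inequalities give the spread condition for $y$. ∎

**Proof of Theorem 3, part 1.** Let $y_1,\dots,y_m$ be a longest $(\alpha,k)$-sequence, and define $D_i$ as above. By decreasing $c_k$, we may assume $m\ge2048$. Then $R=\sqrt{m\alpha/2}\ge32$.

For $m/2<i\le m-k$, the $k$ points $y_i,\dots,y_{i+k-1}$ are pairwise more than $RD_i$ apart. Two of them share a part in any partition into $k-1$ sets, so $D_{i+k}\ge RD_i$.

Keep every $(2k+1)$th point of the second half of the sequence, starting with its first point. The kept predecessors of a kept point $y_i$ have $(k-1)$-fold diameter at most $D_{i-2k}\le D_i/R^2$. We thus obtain an $(R^3,k)$-spread sequence of length at least $m/(4k+2)$.

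Apply Lemma 13 with $\Gamma=4\sqrt{m\alpha}$, which is allowed because $\Gamma^2=32R^2\le R^3$. The result is a $(\sqrt{m\alpha},j)$-spread sequence of the required length. It has at most $m$ points, so it is an $(\alpha,j)$-sequence. ∎

### 5.2. A Dataset Attaining the Bound

**Proof of Theorem 3, part 2.** Take the complete $h$-ary tree of height $k-1$, which has $n=h^{k-1}$ leaves. Let $\tau$ number its nodes in postorder, and fix $B>4\sqrt{n\alpha}$. Place each leaf at the real number $\sum_zB^{\tau(z)}$, where $z$ ranges over its path to the root, including the leaf. If $\tau_*$ is the largest number on exactly one of two such paths, then the distance between the two leaves lies in $[\frac12B^{\tau_*},2B^{\tau_*}]$.

For the lower bound, list the leaves below a node of height $j-1$ from left to right. Group the predecessors of a leaf $y$ by their lowest common ancestor with $y$. There are at most $j-1$ groups. Within a group, paths differ only in nodes numbered before $y$, so each group has diameter at most $2B^{\tau(y)-1}$. Every other leaf is at least $\frac12B^{\tau(y)}$ from $y$. These $h^{j-1}$ leaves therefore form an $(\alpha,j)$-sequence.

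For the upper bound, let $\phi(r,j)$ be the greatest length of an $(\alpha,j)$-sequence of leaves below a node of height $r$. Then $\phi(0,j)=\phi(r,1)=1$. Take such a sequence with $r\ge1$, $j\ge2$ and first point $p$. The child subtree containing $p$ contributes at most $\phi(r-1,j)$ points.

The leaves below any other child $z$ have diameter at most $2B^{\tau(z)-1}$, and are at least $\frac12B^{\tau(z)}$ from $p$. By Lemma 12, they contribute at most $\phi(r-1,j-1)$ points. Hence
$$\phi(r,j)\le\phi(r-1,j)+(h-1)\,\phi(r-1,j-1),$$
and induction gives $\phi(r,j)\le2^rh^{j-1}$. ∎

## Appendix A. The lower bound with $b$ seats

**Proof of Theorem 2.** Let $j=k-b$. The bound is zero if $j=1$, so assume $j\ge2$. Begin the stream with a longest $(\alpha,j)$-sequence $y_1,y_2,\dots$, and cut it into $m=\lfloor\mathrm{Lower}_{\alpha,j}(X)/(b+1)\rfloor$ complete blocks of $b+1$ consecutive points.

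Consider a block $y_{s+1},\dots,y_t$, and let $D=\mathrm{diam}_{j-1}(X_s)$, with $D=0$ if $s=0$. Use $j-1$ clusters for $X_s$ and one for each point of the block. This makes $k$ clusters, so $\mathcal L_k(X_t)\le sD^2$.

Each point of the block is more than $\sqrt{s\alpha}\,D$ from every other point of $X_t$. To see this, apply the defining inequality to the later point of the pair. So an output that omits a point of the block costs more than $\alpha\mathcal L_k(X_t)$.

The stream might end at time $t$. Hence, with probability at least $0.95$, all $b+1$ points of the block lie in $S_t\cup V_t$, and then at least one of them is committed. The expected number of blocks without a committed point is at most $m/20$. By Markov's inequality, this number exceeds $m/2$ with probability at most $0.1$. ∎

## Appendix B. Proving Proposition 5

Giving each point weight $W$ independently with probability $O(1/W)$ would satisfy part 1, but it would miss a given cluster of size about $W$ with constant probability. We therefore raise the probability sharply wherever many points have accumulated with no heavy point nearby. This situation is rare enough that the probability for each point remains $O(1/W)$.

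We use the doubling algorithm of Charikar et al. (1997) in the following form. Given $K$, it deterministically maintains a partition of its input into at most $K$ clusters, storing one center for each. Clusters change only by receiving the new point or by merging. It also maintains a nondecreasing number $\rho$ such that every point is within $\rho$ of the center of its cluster. If the input can be covered by $K$ balls of radius $\eta$, then $\rho\le8\eta$. We attach to each cluster its size, and a flag recording whether it contains a marked point.

Let $Q$ be the least power of $16$ with $Q\ge3\ln(200k)$. For each $W\in\{16,16^2,\dots\}$, we start a separate copy of Algorithm 2 at time $W$. Within this copy, write
$$q=\min(W,Q)=16^m,\qquad n_i=2q-q/2^i\quad(0\le i\le m+1).$$
The $n_i$ are integers.

> **Algorithm 2: Mark$(W)$**
>
> Keep a doubling summary with $K=3kQ$. For each arriving point $x$:
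>
> 1. *Sample* $x$ independently with probability $q/W$. If it is not sampled, ignore it.
> 2. For $0\le i\le m$, let $r_i(x)$ be $\rho$ plus the least radius around $x$ that contains stored centers of total size at least $n_i$. If there is no such radius, let $r_i(x)=\infty$.
> 3. Let $\delta(x)$ be the distance from $x$ to the nearest flagged center, minus $\rho$. If no center is flagged, let $\delta(x)=\infty$.
> 4. Say that $x$ has *grade* $i$ if $r_i(x)$ is finite and $\delta(x)>7^ir_i(x)$. If $x$ has a grade, *mark* it with probability $16^i/q$, where $i$ is its highest grade.
> 5. Insert $x$ into the summary, and update the sizes and flags.

The weight $w(x)$ is the largest $W$ whose copy marks $x$, or $1$ if no copy does. Thus $w(x)\le n$. There are $O(\log n)$ copies, each storing $O(k\log k)$ points and numbers.

Fix a copy and condition on its sample. This fixes the centers, the sizes, $\rho$ and all the $r_i(x)$. Only the marks remain random.

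**Lemma 14** *Fix a time, a location $z$, a radius $r\ge\rho$ and $0\le i\le m$. Suppose that at least $n_{i+1}$ of the points sampled so far are within $r$ of $z$. Then the set $M$ of points marked so far satisfies*
$$\Pr\big[d(z,M)>7^{i+1}r\big]\le e^{-8^i/2}.$$
*For $i=m$, this probability is zero.*

**Proof** Take $n_{i+1}$ such points, and let $y$ be one of the last $n_{i+1}-n_i=q/2^{i+1}$ of them to arrive. When $y$ arrives, $\rho\le r$, and $n_i$ earlier sampled points are within $2r$ of $y$. Hence $r_i(y)\le4r$.

If no marked point is within $7^{i+1}r$ of $z$ at that moment, then
$$\delta(y)>(7^{i+1}-3)r\ge7^i\cdot4r.$$
So $y$ has grade $i$, and it is marked with conditional probability at least $16^i/q$. The event in the lemma requires all of these trials to fail. This has probability at most $(1-16^i/q)^{q/2^{i+1}}$, which gives both claims. ∎

**Proof of Proposition 5, part 1.** Consider a sampled point $x$ with $r=r_{i+1}(x)$ finite. Then $r\ge\rho$, and at least $n_{i+1}$ earlier sampled points are within $r$ of $x$. If $x$ has grade $i+1$, then $d(x,M)\ge\delta(x)>7^{i+1}r$ just before it is processed. By Lemma 14, $x$ is marked with probability at most
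$$\frac1q\Big(1+\sum_{i\ge0}16^{i+1}e^{-8^i/2}\Big)<\frac{16}q.$$
Removing the conditioning, the copy marks any given point with probability at most $16/W$. For $z<1$, summing over all $W\ge z^{-2}$ gives $\Pr[u(x)\le z]\le\frac{256}{15}z^2\le18z^2$. For $z\ge1$ the bound is trivial. ∎

**Proof of Proposition 5, part 2.** Write $L_i=\mathcal L(C_i,\{o_i\})$. If $s_i<256$, then every point has $u\le v_i$, and so $s_ie_i^2\le L_i$.

Otherwise, let $W$ be the largest power of $16$ with $W\le s_i/16$. Then $W>s_i/256$, so every point marked by this copy has $u\le v_i$. We require two properties of its sample.

First, at least $s_i/2\ge8W$ points of $C_i$ are within $\sqrt{2L_i/s_i}$ of $o_i$, and at least $7W$ of them arrive after the copy starts. We require $2q$ of these to be sampled. This is certain if $W\le Q$. Otherwise, by a Chernoff bound, it fails with probability at most $e^{-Q/3}$.

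Second, let $\eta=\sqrt{L/(kW)}$. At most $kW$ points of $X$ have $c(x)>\eta$, so the expected number of them in the sample is at most $kQ$. We require this number to be at most $2kQ$, which fails with probability at most $e^{-kQ/3}$. When it holds, $k+2kQ\le K$ balls of radius $\eta$ cover the sample, and so $\rho\le8\eta$.

With probability at least $1-2ke^{-Q/3}\ge0.99$, both properties hold for every cluster with $s_i\ge256$. Condition on such samples. At the end of the stream, Lemma 14 then applies at every grade, with $z=o_i$ and
$$r^2=\frac{2L_i}{s_i}+\frac{2^{14}L}{ks_i}.$$
It gives
$$\mathbb E[e_i^2]\le r^2\Big(49+\sum_{l\ge0}49^{\,l+2}e^{-8^l/2}\Big)\le4000\,r^2.$$
Summing over all clusters, the conditional expectation of $\sum_is_ie_i^2$ is $O(L)$. Markov's inequality, with failure probability $0.01$, completes the proof. ∎
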